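# Critical Sampling of Jointly Bandlimited Time-vertex Graph Signals with One Uniform Clock per Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jointly bandlimited continuous time-vertex graph signal can be sampled at a total rate equal to its joint bandwidth if each vertex may run a bank of filters and samplers. We ask how this critical rate can be divided among the vertices when each has one filter and one uniform clock. For spectral supports that are finite unions of bounded intervals, we prove that the workable divisions are nowhere dense, unless the supports together tile the line with period equal to the joint bandwidth. We then consider $k\ge2$ graph frequencies that share one interval of temporal frequencies, observed at $n$ vertices in general position. For $n=k+1$, we compute the largest recoverable bandwidth for every vector of rates. The critical rate vectors form an affine copy of the Rauzy gasket, a fractal of measure zero. For $n\ge k+2$, they form a nowhere dense set of positive measure. The constructions use ideal filters with measurable passbands, and the impossibility results hold for all bounded filters.

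**Highlights**

- If two spectral supports overlap, the critical rate vectors for uniform clocks are nowhere dense.
- For a rectangular spectrum with $k\ge2$ graph frequencies and $k+1$ vertices in general position, they form exactly the Rauzy gasket.
- With at least $k+2$ vertices in the same model, they have positive measure.

## 1. Introduction

Time-vertex signal processing describes data that evolve on a network through a joint transform in time and on the graph [2]. When the joint spectrum is limited, the signals at different vertices are redundant. One sensor can then be slowed down if others work faster.

Sheng *et al.* [1] quantify this trade for jointly bandlimited (JBL) continuous time-vertex graph signals (CTVGS). Building on the multiple-input multiple-output (MIMO) density conditions of [3], they bound the sampling density on subsets of vertices, and they motivate these bounds by the price of fast analog-to-digital converters. They also attain the least total rate, which is the joint bandwidth $B$. In their multi-band scheme, a vertex uses a separate filter and clock for each sub-band that it serves.

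An ordinary sensor has one filter and one converter. This raises the question studied here: *which divisions $B=d_1+\dots+d_n$ allow stable recovery if vertex $v$ is filtered once and sampled uniformly at rate $d_v$?*

The closest earlier work extends the generalized sampling expansion of Papoulis [4]. Seidner and Feder [5] show that $k$ inputs can be critically sampled through $n$ outputs at equal rates only if $k$ divides $n$, and that unequal rates can escape this restriction. Unequal bandwidths are treated in [6], and multiband inputs with a common sampling period in [7, 8]. As far as we know, the set of all workable real rate vectors has not been described.

We call the model *rectangular* if $k$ graph frequencies share one band of length $b$, and any $k$ of the $n$ observed vertices determine the signal. Our contributions are as follows.

- For supports that are finite unions of bounded intervals, apart from one tiling case, an open dense set of divisions admits no injective sampler. Slightly raising such rates does not help (Theorem 1).
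- In the rectangular model with $n=k+1$, recovery is possible exactly when $b\le\beta(d)$, where $\beta$ is given by a subtractive algorithm. Ideal filters then give stability bounds independent of the rates, even when $b=\beta(d)$ (Theorem 2). For $k\ge2$, the critical rates form the Rauzy gasket (Corollary 1).
- In the rectangular model with $k\ge2$ and $n\ge k+2$, the critical rates have positive measure, although they are nowhere dense (Theorem 3).

Several tools come from other fields. The fully subtractive algorithm and the Rauzy gasket are studied in [9–12]. Our aliasing graph and its reduction are familiar from systems of isometries [10, 14] and from words with several periods [13]. The main new step for Theorem 2 is a measurable orientation of this graph at *every* point of the gasket. This is not automatic, since a graph of infinite paths can have a perfect matching but no measurable one [15]. Theorem 3 uses the flow method of circle squaring [16, 17] and a rounding theorem of Bowen, Kun and Sabok [18].

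Sections 2 and 3 give the models and the problem. Sections 4–6 contain the three theorems, Section 7 gives examples, and Section 8 concludes. Two lemmas are proved in the appendices.

## 2. Models

### 2.1. Jointly bandlimited signals

Let $\mathbf u_1,\dots,\mathbf u_N$ be orthonormal Laplacian eigenvectors of a graph with $N$ vertices. A CTVGS $X$ assigns a complex function $X(v,\cdot)\in L^2(\mathbb R)$ to each vertex. Its temporal spectrum is $\hat X(v,f)=\int X(v,t)e^{-2\pi \mathrm i ft}\,dt$.

Let each $\mathcal F_i$ be a finite, possibly empty, union of bounded intervals $[x,y)$. Put $\mathcal I_f=\{i:f\in\mathcal F_i\}$. As in [1], the JBL space and its joint bandwidth are

$$\mathcal{BL}=\{X:\hat X(\cdot,f)\in\operatorname{span}\{\mathbf u_i:i\in\mathcal I_f\}\text{ a.e.}\},\qquad B=\sum_i\mu(\mathcal F_i)>0,$$

where $\mu$ is Lebesgue measure. The observed vertices are numbered $1,\dots,n$, with $n\ge2$. We disregard null sets, together with their translates by integer combinations of the rates.

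### 2.2. The rectangular model

Here $\mathcal F_i=[0,b)$ for $i$ in a set $\mathcal I$ of size $k\le n$, and the other supports are empty. Thus $k$ and $b$ are the projection bandwidths of [1], and $B=kb$. By modulation, the position of the band is immaterial.

The model includes a *general position* assumption: every $k\times k$ submatrix of $(\mathbf u_i(v))_{v\le n,\,i\in\mathcal I}$ is invertible. We write $\sigma>0$ for the least singular value among these submatrices. There are $n-k$ *spare* vertices.

## 3. Problem Formulation

### 3.1. Uniform samplers

**Definition 1.** A *uniform sampler* with rates $d\in[0,\infty)^n$ consists of filters $H_v\in L^\infty(\mathbb R)$. It records

$$y_v[m]=\int H_v(f)\hat X(v,f)e^{2\pi \mathrm i fm/d_v}\,df,\qquad m\in\mathbb Z,$$

at each vertex with $d_v>0$, and nothing at the others. It is *stable* if $\sum_{v,m}|y_v[m]|^2$ lies between two positive multiples of $\|X\|^2$ on $\mathcal{BL}$. A filter is *ideal* if it is the indicator of a measurable set.

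Clock offsets are included, since $H_v(f)=e^{2\pi \mathrm i ft_v}$ gives the unfiltered samples $X(v,t_v+m/d_v)$. By Parseval's identity,

$$\frac1{d_v}\sum_m|y_v[m]|^2=\int_0^{d_v}|Y_v|^2,\qquad Y_v(f)=\sum_{j\in\mathbb Z}H_v(f+jd_v)\hat X(v,f+jd_v).\tag{1}$$

**Definition 2.** Let $\Delta=\{d\in[0,\infty)^n:\sum_vd_v=B\}$. The *critical set* $\mathcal C$ consists of those $d\in\Delta$ that admit a stable uniform sampler.

In the rectangular model, the density bounds of [1, 3] reduce on $\Delta$ to $d_v\le b$. Two filters and clocks per vertex attain all these rates. Indeed, lay intervals of lengths $d_v$ end to end and wrap them modulo $b$. Each frequency is then covered by $k$ vertices, and each vertex receives at most two sub-bands. Any further restriction in this model is therefore caused by using only one.

### 3.2. A sufficient condition and an obstruction

**Lemma 1.** *In the rectangular model, let $A_v\subseteq[0,b)$ be measurable, with no two points congruent modulo $d_v$, and empty if $d_v=0$. Suppose that almost every $f\in[0,b)$ lies in at least $k$ of these sets. Then the filters $H_v=1_{A_v}$ satisfy*

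$$\sigma^2\|X\|^2\le\sum_{v:\,d_v>0}\frac1{d_v}\sum_m|y_v[m]|^2\le\|X\|^2,\qquad X\in\mathcal{BL}.\tag{2}$$

*Proof.* By (1), the middle term equals $\int\sum_{v:f\in A_v}|\hat X(v,f)|^2df$. The integrand lies between $\sigma^2|\hat X(\cdot,f)|^2$ and $|\hat X(\cdot,f)|^2$. ∎

To recover $X$, read $\hat X(v,f)=Y_v(f)$ on $A_v$ and invert a $k\times k$ submatrix at each frequency.

For a finite set $Z\subset\mathbb R$, let $c_v(Z)$ be the number of classes modulo $d_v$ that meet $Z$. Put $c_v(Z)=0$ if $d_v=0$.

**Lemma 2.** *For any JBL space, if a finite set $Z$ satisfies $\sum_{f\in Z}|\mathcal I_f|>\sum_vc_v(Z)$, then no uniform sampler with rates $d$ is injective.*

*Proof.* Choose $\varepsilon>0$ so that the intervals $[f,f+\varepsilon)$, $f\in Z$, are disjoint and $\mathcal I_{f+x}=\mathcal I_f$ for $0\le x<\varepsilon$. For each such $x$, regard the vectors $\hat X(\cdot,f+x)\in\operatorname{span}\{\mathbf u_i:i\in\mathcal I_f\}$ as unknowns. For each $v$ with $d_v>0$ and each class $K$ modulo $d_v$ meeting $Z$, impose

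$$\sum_{f\in Z\cap K}H_v(f+x)\hat X(v,f+x)=0.$$

There are more scalar unknowns than equations. Gaussian elimination selects a unit solution measurably in $x$. Set $\hat X=0$ at all other frequencies. Then $0\ne X\in\mathcal{BL}$ and every $Y_v$ vanishes. ∎

## 4. Critical Sampling of General JBL Signals

**Theorem 1.** *Suppose that $\sum_{j\in\mathbb Z}|\mathcal I_{f+jB}|$ is not identically $1$. Then there is an open set $O\subset(0,\infty)^n$, with $O\cap\Delta$ dense in $\Delta$, such that no uniform sampler with rates in $O$ is injective. In particular, $\mathcal C$ is nowhere dense in $\Delta$.*

*Proof.* We first count aliases at commensurate rates, as in [5], and then make the count survive perturbation.

Put $m_P(f)=\sum_j|\mathcal I_{f+jB/P}|$, a periodic integer-valued step function with mean $P$. By hypothesis, $m_1$ has a nonempty finite set of jumps in $\mathbb R/B\mathbb Z$. For every large prime $P$, no two jumps differ by an element of order $P$. Hence $m_P=\sum_{j=0}^{P-1}m_1(\cdot+jB/P)$ is nonconstant, and $m_P\ge P+1$ on an interval. Put $\delta=B/P$. Choose $f_0$ in that interval so that $f_0+\delta\mathbb Z$ avoids all band edges.

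Let $p\in\mathbb Z_{>0}^n$ have sum $P$, and put $d^0=\delta p\in\Delta$. Since $P$ is prime and $n\ge2$, there is $z_0\in\mathbb Z^n$ with $p\cdot z_0=1$. Let $Q_R$ be a cube of $R^{n-1}$ points in a fixed basis of the lattice $\{w\in\mathbb Z^n:p\cdot w=0\}$. Define

$$\Lambda=\{jz_0+w:\ \mathcal I_{f_0+j\delta}\ne\emptyset,\ w\in Q_R\}.$$

Then $\sum_{z\in\Lambda}|\mathcal I_{f_0+d^0\cdot z}|\ge(P+1)R^{n-1}$.

Let $e_v$ be the $v$-th unit vector. Each line $z+\mathbb Ze_v$ meeting $\Lambda$ contains a point $j'z_0+w'$, where $0\le j'<p_v$, $p\cdot w'=0$, and $w'$ is within a distance of $Q_R$ that does not depend on $R$. The total number of these lines, over all $v$, is therefore at most $P(R+O(1))^{n-1}$. Fix $R$ so large that this is less than $(P+1)R^{n-1}$.

Now let $d$ be near $d^0$ and off the finitely many hyperplanes $d\cdot(z-z')=0$, for distinct $z,z'\in\Lambda$. The points $f_0+d\cdot z$ are distinct and have the same index sets as at $d^0$. Points on one line in direction $e_v$ are congruent modulo $d_v$. Hence Lemma 2 applies to $Z=f_0+d\cdot\Lambda$.

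These $d$ form an open set. No hyperplane through the origin contains $\Delta$, so the intersection of this set with $\Delta$ accumulates at $d^0$. Let $O$ be the union of these sets over all $P$ and $p$. The points $Bp/P$ are dense in $\Delta$, which completes the proof. ∎

The hypothesis holds whenever two supports overlap, and so in the rectangular model with $k\ge2$. It cannot simply be dropped. For $k=1$, consecutive intervals of lengths $d_v$ satisfy Lemma 1, so $\mathcal C=\Delta$.

## 5. Critical Sampling and Reconstruction with One Spare Vertex

Throughout this section, the model is rectangular and $n=k+1$.

### 5.1. The largest recoverable bandwidth

The *fully subtractive algorithm* starts from $d^{(0)}=d$. At step $j$, it keeps one smallest coordinate $\delta_j$ of $d^{(j)}$ and subtracts $\delta_j$ from all the others. Ties only affect the order of the coordinates. The sum drops by $k\delta_j$, so $\sum_j\delta_j<\infty$, and the vectors decrease to a limit $d^{(\infty)}$ with a zero coordinate. Let $\gamma$ be the second smallest coordinate of $d^{(\infty)}$, counted with multiplicity, and define

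$$\beta(d)=\gamma+\sum_{j\ge0}\delta_j.$$

If all $\delta_j$ are positive, then $\gamma=0$. Otherwise the only coordinate tending to zero would eventually always be kept, and would stay at a positive value.

**Theorem 2.** *In the rectangular model with $n=k+1$, the following are equivalent for every $d\in[0,\infty)^n$.*

*(a) Some uniform sampler with rates $d$ is injective.*

*(b) Some ideal filters satisfy (2).*

*(c) $b\le\beta(d)$.*

*Moreover, if the rates are linearly independent over $\mathbb Q$ and $b<\beta(d)$, then unfiltered sampling is stable for every choice of offsets.*

The proof is given in Section 5.2.

The *Rauzy gasket* $\mathcal R_n$ consists of the vectors $a\ge0$ with $\sum_va_v=1$ that have the following property: repeatedly subtracting from a largest coordinate the sum of the others never produces a negative entry. The set $\mathcal R_3$ is homeomorphic to the Sierpiński triangle and has Hausdorff dimension strictly between $1$ and $2$ [9, 10, 14].

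**Corollary 1.** *In the rectangular model with $n=k+1$ and $k\ge2$,*

$$\mathcal C=\{b(1-a_1,\dots,1-a_n):a\in\mathcal R_n\}.$$

*This set has measure zero in $\Delta$.*

*Proof.* Let $d\in\Delta$. Put $b^{(j)}=b-\sum_{i<j}\delta_i$ and $a_v^{(j)}=b^{(j)}-d_v^{(j)}$. Then $\sum_vd_v^{(j)}=kb^{(j)}$ and $\sum_va_v^{(j)}=b^{(j)}$. A step that keeps coordinate $u$ changes only the largest entry $a_u^{(j)}$, and subtracts $\delta_j=\sum_{v\ne u}a_v^{(j)}$ from it. Since the entries decrease, $a^{(0)}/b\in\mathcal R_n$ exactly when $d_v^{(\infty)}\le b^{(\infty)}$ for all $v$.

Omit one zero coordinate of $d^{(\infty)}$. The other $k$ have mean $b^{(\infty)}$ and minimum $\gamma$. They are all at most their mean exactly when they are all equal. This is equivalent to $\gamma\ge b^{(\infty)}$, that is, to $\beta(d)\ge b$. Theorem 2 gives the first assertion.

If $d\in\mathcal C$ has rationally independent coordinates, then all $\delta_j>0$. Thus $\gamma=0$, and so $d^{(\infty)}=0$. For $n\ge3$, however, $d^{(\infty)}\ne0$ for Lebesgue almost every positive vector [11, 12]. By homogeneity, the same holds almost everywhere in $\Delta$. ∎

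### 5.2. The sampling scheme

**Definition 3.** The *aliasing graph* $\Gamma(b,d)$ has the frequencies in $[0,b)$ as its nodes. For each $v$ and each $f\in[0,b-d_v)$, an edge of colour $v$ joins $f$ to $f+d_v$. It is a loop if $d_v=0$.

We consider three properties of this graph.

- **(A)** Each edge can be measurably assigned to one of its ends so that almost every node receives at most one edge.
- **(B)** Some finite subgraph has more edges than nodes.
- **(T)** The components are trees of bounded size.

**Lemma 3.** *Property (A) yields ideal filters satisfying (2). Property (B) excludes every injective sampler. Property (T) makes unfiltered sampling stable for all offsets.*

*Proof.* Under (A), let $A_v$ consist of the frequencies that receive no edge of colour $v$. If $d_v>0$, a class modulo $d_v$ with $j$ points is a path with $j-1$ such edges, so exactly one of its points lies in $A_v$. If $d_v=0$, then $A_v$ is empty. Each frequency misses at most one $A_v$, so Lemma 1 applies.

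Under (B), let the subgraph have node set $Z$ and $\nu_v$ edges of colour $v$. Then $c_v(Z)\le|Z|-\nu_v$. Summing gives $\sum_vc_v(Z)<k|Z|$, so Lemma 2 applies.

Under (T), take a leaf $f$ of a component. For at least $k$ colours, $f$ is alone in its class. The corresponding values $Y_v(f)$ determine $\hat X(\cdot,f)$. Subtract its contribution from the aliased sums, delete the leaf, and repeat. The number of steps is bounded, and each is linear with bounded norm because $|H_v|=1$. Integrating over the components and using (1) gives the lower stability bound. The upper bound follows directly from (1). ∎

**Lemma 4.** *Suppose that $0<d_u=\min_vd_v<b$. Put $b'=b-d_u$, $d'_u=d_u$, and $d'_v=d_v-d_u$ for $v\ne u$. Each of (A), (B) and (T) holds for $\Gamma(b,d)$ if and only if it holds for $\Gamma(b',d')$.*

*Proof.* In either graph, the edges of colour $u$ form paths of bounded length, one for each class modulo $d_u$. Contract these paths. For $v\ne u$, we have $b'-d_v'=b-d_v$ and $d_v'\equiv d_v\pmod{d_u}$. The two contractions therefore agree up to isolated nodes. It remains to compare a graph with its contraction.

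Contracting paths of bounded length neither creates nor destroys (T). For (B), contraction cannot decrease the number of edges minus nodes of a finite subgraph, and expanding nodes into their full paths preserves that number.

For (A), a path with $j$ nodes receives its own $j-1$ edges and hence at most one other. This gives an assignment in the contraction. Conversely, given an assignment there, root each path at the node receiving the other edge, or at its lowest node if there is none. Give each path edge to its end farther from the root. ∎

**Lemma 5.** *Suppose that all $\delta_j>0$, that $d^{(j)}\to0$, and that $b=\sum_j\delta_j$. Then $\Gamma(b,d)$ has property (A).*

The proof, which works for any number of colours, is in Appendix A.

*Proof of Theorem 2.* Clearly (b) implies (a). Write $b^{(j)}=b-\sum_{i<j}\delta_i$ and $\Gamma_j=\Gamma(b^{(j)},d^{(j)})$.

*(a) implies (c).* Suppose that $b>\beta(d)$. Then $b^{(j)}\ge\delta_j+\gamma+b-\beta(d)$, so Lemma 4 applies as long as $\delta_j>0$.

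If some $\delta_j$ vanishes, take the first such $j$. In $\Gamma_j$, one colour gives a loop at every node. Another has rate $\gamma<b^{(j)}$ and so has an edge. This edge and the loops at its ends give (B).

Otherwise, for large $j$ the two smallest coordinates $x,y$ of $d^{(j)}$ satisfy $0<x<y$ and $x+2y<b^{(j)}$. The six nodes $\{0,x\}+\{0,y,2y\}$ then span at least seven edges, which again gives (B). In both cases, Lemmas 3 and 4 exclude (a).

*(c) implies (b).* Apply Lemma 4 while $0<\delta_j<b^{(j)}$. If we stop with $b^{(j)}\le\delta_j$, then $\Gamma_j$ has no edges. If we stop with $\delta_j=0$, then $b^{(j)}\le\gamma$, so $\Gamma_j$ has one loop at each node and nothing else. Both graphs have (A).

If we never stop, then $\gamma=0$ and $b=\sum_j\delta_j$. Any coordinate with a positive limit eventually exceeds $b^{(j)}$. From then on, it contributes no edges and is never kept. Delete these coordinates and apply Lemma 5 to $\Gamma_j$ for a large $j$. In all cases, Lemmas 3 and 4 give (b).

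Finally, rational independence makes all $\delta_j$ positive. If $b<\beta(d)=\sum_j\delta_j$, the reduction stops at a graph without edges. Thus $\Gamma(b,d)$ has (T). ∎

## 6. Critical Sampling and Reconstruction with Two or More Spare Vertices

### 6.1. Critical rates of positive measure

**Theorem 3.** *In the rectangular model with $k\ge2$ and $n\ge k+2$, the vectors $d\in\Delta$ for which ideal filters satisfy (2) form a set of positive $(n-1)$-dimensional measure.*

By Theorem 1, this set is nevertheless nowhere dense. The proof needs two tools. Write $T_xg=g(\cdot-x)$, and let $\operatorname{Var}$ denote total variation on $\mathbb R$.

**Lemma 6.** *For almost every $(p_1,p_2,p_3)\in(0,\infty)^3$, there is a constant $C$ with the following property. Every real step function $\psi$ with integral zero and support in an interval $[y,y+10]$ can be written as $\psi=\sum_{j=1}^3(1-T_{p_j})h_j$. Here the $h_j$ are real, measurable and supported in $[y-C,y+C]$, and $\|h_j\|_\infty\le C\operatorname{Var}\psi$.*

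This is a version of the bounded flow construction of [17]. A proof is given in Appendix B.

A *graphing* is a Borel graph on a standard probability space whose Borel partial bijections along edges preserve the measure. It is *hyperfinite* if its connectivity relation is almost everywhere an increasing union of finite Borel equivalence relations. This holds when its components lie in the orbits of a Borel action of a countable abelian group.

**Lemma 7** ([18, Theorem 3.3 and Proposition 2.1]). *Let $\tau$ be a measurable $[0,1]$-valued function on the edges of a locally finite hyperfinite bipartite graphing, whose sums at the nodes are bounded integers. Suppose that each component of the subgraph $\{0<\tau<1\}$ is a single node or has superlinear growth. Then some measurable $\{0,1\}$-valued function has the same sums almost everywhere.*

### 6.2. The sampling scheme

We prove Theorem 3 by constructing weights $\phi_v\ge0$, supported in $[0,b)$, with

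$$\sum_{j\in\mathbb Z}\phi_v(f+jd_v)=1,\qquad\sum_v\phi_v=k\,1_{[0,b)},\tag{3}$$

and rounding them to indicators. We let $b$ vary and rescale at the end. Write $\check g(f)=g(b-f)$.

**Step 1: the rates.** Split the vertices $5,\dots,n$ into a set $V_+$ of $k-2$ fast vertices and a set $V_-$ of slow ones. Besides $b$, use the parameters

$$p_i=d_{i+2}-d_i,\quad \eta_i=d_i+d_{i+2}-b\quad(i=1,2),\qquad a_v=b-d_v\quad(v\in V_+),\qquad d_v\quad(v\in V_-).$$

The equation $\sum_vd_v=kb$ becomes

$$\eta_1+\eta_2+\sum_{V_-}d_v=\sum_{V_+}a_v.\tag{4}$$

Put $\varepsilon=1/10$ and impose the following conditions.

- $|p_1-3|<\varepsilon$ and $|p_2-2|<\varepsilon$.
- $0<\eta_1<\varepsilon$ and $0<|\eta_2|<\varepsilon$, with $\eta_2>0$ if $V_+\ne\emptyset$.
- $0<a_v<\varepsilon/2$ for $v\in V_+$, and the intervals $D_v=[a_v/2,a_v]$ are disjoint.
- $0<d_v<\varepsilon/(4n)$ for $v\in V_-$.

These define a nonempty open subset of the hyperplane (4). Put

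$$p_3=d_2-d_1=\tfrac12(p_1-p_2+\eta_2-\eta_1)>0.$$

The linear map from that hyperplane to $(p_1,p_2,p_3)$ is onto. For almost every choice of parameters, the $p_j$ are therefore rationally independent and satisfy Lemma 6. Fix such a choice. We show that all sufficiently large $b$ work.

**Step 2: initial weights.** For $v\in V_-$, choose disjoint intervals $J_v\subset[\varepsilon/2,\varepsilon)$ of length $d_v/2$, with left endpoint congruent to $b/2$ modulo $d_v$. Set

$$\phi_v^0=\begin{cases}\tfrac12\left(1_{[0,d_v)}+1_{[b-d_v,b)}\right),&v\le4,\\ 1_{[0,b)}-1_{D_v}-\check1_{D_v},&v\in V_+,\\ 1_{J_v}+\check1_{J_v},&v\in V_-.\end{cases}$$

Each satisfies the first equation in (3).

Put $\theta=\sum_{V_-}1_{J_v}-\sum_{V_+}1_{D_v}$. Put $\chi_i=1_{[-\eta_i,0)}$ if $\eta_i>0$, and $\chi_i=-1_{[0,-\eta_i)}$ otherwise. Since $1_{[0,d_{i+2})}+1_{[b-d_i,b)}=1_{[0,b)}+T_{d_{i+2}}\chi_i$, we obtain

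$$\sum_v\phi_v^0=k\,1_{[0,b)}+\rho+\check\rho,\qquad \rho=\theta+\tfrac12T_{d_3}\chi_1+\tfrac12T_{d_4}\chi_2.$$

The functions $\kappa_i=\theta+\chi_i$ vanish outside $(-\varepsilon,\varepsilon)$ and have variation at most $2n$. They satisfy $|\kappa_i|\le1$, because $\theta\ge0$ when $\eta_2<0$. By (4), $\int(\kappa_1+\kappa_2)=0$.

**Step 3: a small correction.** Put $\omega=\frac12(T_{p_1}\kappa_1+T_{p_2}\kappa_2)$. Take an integer $M\ge20nC$ and set $y_t=t(2C+20)$ for $1\le t\le M$. For $i,j\in\{1,2\}$, choose an integer $z=z(i,j,t)>0$ with $p_i+zp_j\in[y_t+1,y_t+9]$. Telescoping gives

$$\omega=\sum_{j=1}^2(1-T_{p_j})h_j'+\frac1M\sum_t\psi_t,$$

where

$$h_j'=\frac1{4M}\sum_{i,t}\ \sum_{0\le l<z}T_{p_i+lp_j}\kappa_i,\qquad \psi_t=\frac14\sum_{i,j}T_{p_i+zp_j}\kappa_i.$$

For fixed $j$, the points $p_i+lp_j$ are more than $2\varepsilon$ apart, so $|h_j'|\le1/4$. Each $\psi_t$ has integral zero and variation at most $2n$. Apply Lemma 6 to each $\psi_t/M$. The resulting functions are bounded by $1/10$ and have disjoint supports for different $t$. Altogether,

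$$\omega=\sum_{j=1}^3(1-T_{p_j})h_j,\qquad |h_1|,|h_2|\le\tfrac7{20},\qquad|h_3|\le\tfrac1{10}.$$

Here $h_1,h_2$ are supported in $[1,R]$ and $h_3$ in $[20,R]$, with $R\ge20$ independent of $b$.

Take $b>100R$ and define

$$\begin{aligned}g_1&=T_{p_1}(\tfrac12\kappa_1+h_1)+T_{p_3}h_3,&\qquad g_3&=-\tfrac12\theta-h_1,\\ g_2&=T_{p_2}(\tfrac12\kappa_2+h_2)-h_3,& g_4&=-\tfrac12\theta-h_2.\end{aligned}$$

Put $G_v=(1-T_{d_v})g_v$. In $\sum_{v\le4}G_v$, the terms with $\theta$ and $\kappa_i$ add up to $\omega-\rho$. The terms with $h_j$ add up to $-\omega$, by the identity

$$(1-T_{d_v})T_{d_w-d_v}h-(1-T_{d_w})h=-(1-T_{d_w-d_v})h.$$

Set $\phi_v=\phi_v^0+G_v+\check G_v$ for $v\le4$, and $\phi_v=\phi_v^0$ otherwise. These weights satisfy (3) and are symmetric about $b/2$.

**Step 4: nonnegativity.** Each $g_v$ is supported in $[0,R+4]$ and satisfies $|g_v|\le1/2$. The inequality is strict outside $[0,\varepsilon)$ for $v=3,4$, and outside $(p_v-\varepsilon,p_v+\varepsilon)$ for $v=1,2$.

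Suppose that $g_v(f)\ne0$. If $f\ge b-2d_v$, the class of $f$ in $[0,b)$ is $\{f,f+d_v\}$. Adding $G_v$ gives it the weights $\frac12\pm g_v(f)\ge0$.

Now $b-2d_v<0$ for $v=3,4$, and $b-2d_i=p_i-\eta_i$ for $i=1,2$. So the only other case is $v=2$, $\eta_2<0$ and $p_2\le f<p_2-\eta_2$. This class has three points, with new weights $\frac12+g_2(f)$, $-g_2(f)$ and $\frac12$. They are nonnegative because $g_2(f)\in\{0,-\frac12\}$ there.

Finally, $\check G_v$ changes different classes from $G_v$. Its two-point classes start beyond $b/2-R-7$, and its three-point classes start in $[0,\varepsilon)$. Thus $\phi_v\ge0$.

**Step 5: rounding.** Form a bipartite graph with the frequencies $f\in[0,b)$ on one side and the classes $(v,\xi)$, $\xi\in[0,d_v)$, on the other. Join $f$ to $(v,f\bmod d_v)$ with weight $\phi_v(f)$. Its edges are given by finitely many translations. With normalized Lebesgue measure, it is therefore a locally finite hyperfinite graphing.

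Consider a nontrivial component of the edges with nonintegral weight. It contains two frequencies in one class of some $v\le4$. These differ by at least $b/2-2$, so by symmetry we may assume that it contains some $f\le b/3$.

If $f<\varepsilon$, its class modulo $d_1$ has the unchanged weights $\frac12,0,\frac12$. This connects $f$ to $f+2d_1\in(b-4,b-2)$. Using symmetry again, we may assume $\varepsilon\le f\le b/3$.

By the strict inequalities in Step 4, such an $f$ is connected to $f+d_3$, and then to $f+d_3-d_1=f+p_1$. The component thus contains a point $f_*$ of $W=[b/3,b/3+p_1)$.

On $[b/3-10,b/3+10]$, the first four weights equal $1/2$. Points there that differ by $p_1$, $p_2$ or $p_3$ are hence at graph distance at most $4$. The points $f_*+z_2p_2+z_3p_3$, reduced modulo $p_1$ into $W$, are distinct and lie within distance $8(|z_2|+|z_3|)$ of $f_*$. So the component has at least quadratic growth.

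Lemma 7 now gives indicators $1_{A_v}$ satisfying (3), and Lemma 1 gives (2).

**Step 6: the measure.** Consider the set of $d\in(0,\infty)^n$ for which (3) has a solution in indicators, with $b=\sum_vd_v/k$. It is the projection of a closed subset of $(0,\infty)^n\times L^1(\mathbb R)^n$, so it is Lebesgue measurable. By Steps 1–5 and Fubini's theorem, it has positive measure. It is also a cone, so its section at each fixed $b$ has positive measure. ∎

Table 1 collects the results. Its second row follows from Lemma 1 and from Lemma 2 with $Z=\{0,d_v\}$ when $d_v<b$.

**Table 1.** The critical set in the rectangular model.

| Parameters | Critical set $\mathcal C$ |
|---|---|
| $k=1$ | the whole simplex $\Delta$ |
| $k\ge2,\ n=k$ | the point $(b,\dots,b)$ |
| $k\ge2,\ n=k+1$ | a Rauzy gasket, of measure zero |
| $k\ge2,\ n\ge k+2$ | nowhere dense, containing a set of positive measure |

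## 7. Examples

Take the path on three vertices and its first two Laplacian eigenvectors, proportional to $(1,1,1)$ and $(1,0,-1)$. This gives a rectangular model with $k=2$ and $n=3$.

*A workable division.* Let $b=7$ and $d=(3,5,6)$. The algorithm runs

$$(3,5,6)\to(3,2,3)\to(1,2,1)\to(1,1,0),$$

so $\gamma=1$ and $\beta=1+(3+2+1)=7$. Suitable passbands are

$$A_1=[1,2)\cup[5,7),\qquad A_2=[0,1)\cup[2,5)\cup[6,7),\qquad A_3=[0,6).$$

*A more balanced division.* The rates $(4,5,5)$ have the same total and satisfy every density bound for $b=7$. However,

$$(4,5,5)\to(4,1,1)\to(3,1,0)$$

gives $\beta=6$, so no filters or offsets work. For equal rates, $\beta(x,x,x)=x$, and the third sensor adds no bandwidth. This agrees with [5].

*An irrational division.* Let $\tau>0$ satisfy $\tau+\tau^2+\tau^3=1$. The subtraction defining $\mathcal R_3$ maps $(\tau,\tau^2,\tau^3)$ to $(\tau^4,\tau^2,\tau^3)$, a rescaled permutation. Hence

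$$d=b(1-\tau,\,1-\tau^2,\,1-\tau^3)\approx b\,(0.456,\ 0.704,\ 0.839)$$

is critical. These rates are rationally independent, so the same clocks stably sample every narrower band without filters.

## 8. Conclusion

With one filter and one uniform clock per vertex, critical sampling depends on the arithmetic of the rates as well as on the density bounds. In the rectangular model with $k\ge2$, one spare vertex gives exactly the Rauzy gasket. Two is the least number of spare vertices for which the critical rates have positive measure.

We have not obtained a membership test for $n\ge k+2$. Our passbands are measurable sets, and we do not claim that finite unions of intervals suffice. Both points are left for future work.

## Appendix A. Proof of Lemma 5

**Runs.** Put $b^{(j)}=\sum_{i\ge j}\delta_i$ and $a_v^{(j)}=b^{(j)}-d_v^{(j)}$. Since $d^{(j)}\to0$, the number $a_v^{(j)}$ is the sum of those $\delta_i$, $i\ge j$, for which $v$ is kept. These numbers are nonnegative and add up to $b^{(j)}$.

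Group the steps into maximal runs that keep the same coordinate. Each run is finite, because $\delta_j$ is constant during it. Let run $m\ge0$ keep $u_m$ for $q_m$ steps. Denote the values at its start by $a_v^m$ and $b_m$, and put $s_m=\sum_{v\ne u_m}a_v^m$. With $u=u_m$,

$$b_m=a_u^m+s_m,\qquad a_u^{m+1}=a_u^m-q_ms_m,\qquad b_{m+1}=a_u^m-(q_m-1)s_m.\tag{5}$$

The other $a_v^m$ do not change, and $a_u^m$ is a largest entry. For $m\ge1$, put

$$r_m=\sum_{v\ne u_{m-1},u_m}a_v^m.$$

**Reduction to parity.** The edges of $\Gamma(b,d)$ have total measure $\sum_va_v^0=b$. Under any measurable assignment, a frequency therefore receives one edge on average. It suffices to make almost every frequency receive an *odd* number of edges.

From now on, functions are added modulo $2$. For a measurable set $g$ of edges, let $\partial g$ be its degree function. Switching the edges of $g$ to their other ends adds $\partial g$ to the number received. The support of $\partial g$ has measure at most twice that of $g$.

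**Costs.** Say that $x\in[0,b]$ *has cost* $\ell$ if, for every measurable $E\subseteq[0,x)$, there is a set $g$ of measure at most $\ell\mu(E)$ with

$$\partial g=1_E+1_{E+b-x}.$$

Thus $b$ has cost $0$, and each $a_v^0$ has cost $1$.

Suppose that $x$ has cost $\ell$ and $x+s$ has cost $\lambda$. Moving $E\subseteq[0,x)$ up by $b-x$ and down by $b-x-s$ translates it by $s$, at cost $\ell+\lambda$. Doing this $q$ times and then moving up once more shows that $x-qs$, if nonnegative, has cost $\ell+q(\ell+\lambda)$.

By (5), $a_v^m$ has cost $\ell_v^m$ and $b_m$ has cost $\lambda_m$, where $\ell_v^0=1$, $\lambda_0=0$ and, for $u=u_m$,

$$\ell_u^{m+1}=\ell_u^m+q_m(\ell_u^m+\lambda_m),\qquad \lambda_{m+1}=\ell_u^m+(q_m-1)(\ell_u^m+\lambda_m).$$

The other $\ell_v^m$ are unchanged. In particular,

$$\ell_{u_m}^{m+1}\le2\lambda_{m+1}+\lambda_m.\tag{6}$$

Consider

$$\Phi_m=\sum_va_v^m\ell_v^m+(a_{u_m}^m-s_m)\lambda_m\ge0,\qquad\Phi_0=b.$$

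Write $u=u_m$ and $w=u_{m+1}$. Since $s_m=a_w^m+r_{m+1}$ and $s_{m+1}=a_u^{m+1}+r_{m+1}$, we have

$$a_w^{m+1}-s_{m+1}=s_m-a_u^{m+1}-2r_{m+1}.$$

The recursions also give

$$a_u^{m+1}(\ell_u^{m+1}-\lambda_{m+1})+s_m\lambda_{m+1}=a_u^m\ell_u^m+(a_u^m-s_m)\lambda_m.$$

Together these yield $\Phi_{m+1}=\Phi_m-2r_{m+1}\lambda_{m+1}$. Hence

$$\sum_{m\ge1}r_m\lambda_m\le b/2.\tag{7}$$

**Shrinking the defect.** Put $L(x)=1_{[0,x)}$ and $R(x)=1_{[b-x,b)}$, and call $L$ and $R$ the two *sides*. The *defect* of an assignment is the indicator of the frequencies that receive an even number of edges. We construct assignments with defects

$$\rho_m=S_m(s_m)+\sum_{v\ne u_m}S_{m,v}(a_v^m),\tag{8}$$

where $S_m,S_{m,v}\in\{L,R\}$, and $S_{m,u_{m-1}}=S_m$ for $m\ge1$.

Initially, give the edges of colour $u_0$ to their upper ends and all others to their lower ends. This gives (8) for $m=0$, with every side equal to $L$.

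To pass from $m$ to $m+1$, again write $u=u_m$ and $w=u_{m+1}$, and make two switches.

1. If $S_{m,w}\ne S_m$, move the term of $w$ to side $S_m$. This needs edges of measure at most $a_w^m\ell_w^m$.
2. Replace $S_m(s_m)+S_m(a_w^m)$ by $S'(s_{m+1})+S'(a_u^{m+1})$, where $S'$ is the side opposite to $S_m$.

The second switch needs edges of measure at most $r_{m+1}\lambda_{m+1}$. Indeed, $b_{m+1}=s_m+a_u^{m+1}=s_{m+1}+a_w^m$, so translation by $b-b_{m+1}$ maps

$$[a_w^m,s_m)\ \text{ onto }\ [b-s_{m+1},b-a_u^{m+1}),\qquad [a_u^{m+1},s_{m+1})\ \text{ onto }\ [b-s_m,b-a_w^m).$$

Both source intervals have length $r_{m+1}$ and lie in $[0,b_{m+1})$. The first map covers the case $S_m=L$, and the second covers $S_m=R$. The new defect has the form (8), with $S_{m+1}=S'$.

**Summability.** By (7), the second switches have finite total measure. A first switch occurs only when $m\ge1$ and $w\ne u_{m-1}$. Apart from at most one exception per colour, $w$ was then last kept in some run $i\le m-2$. Thus $a_w^m=a_w^{i+1}$ and $\ell_w^m=\ell_w^{i+1}$.

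The colours $w,u_{i+1},u_{i+2}$ are distinct. Each of $u_{i+1},u_{i+2}$ has a largest entry when its run starts, and that entry has not changed since the start of run $i$. Therefore

$$a_{u_{i+1}}^i\ge a_w^{i+1}\qquad\text{and}\qquad a_{u_{i+2}}^i\ge a_w^{i+1}.$$

The sum $r_{i+1}$ includes the entry of $u_{i+2}$. If $i\ge1$, the sum $r_i$ includes the entry of at least one of $u_{i+1},u_{i+2}$. By (6),

$$a_w^m\ell_w^m\le2r_{i+1}\lambda_{i+1}+r_i\lambda_i,$$

where the last term is omitted for $i=0$ because $\lambda_0=0$. Each $i$ arises at most once. By (7), the first switches also have finite total measure.

By the Borel–Cantelli lemma, almost every edge is switched only finitely often, so the assignments converge. The support of $\rho_m$ has measure at most $2s_m$, which tends to zero. The limiting assignment thus has zero defect almost everywhere, and this proves (A). ∎

## Appendix B. Proof of Lemma 6

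Put $\alpha=p_2/p_1$ and $\alpha'=p_3/p_1$. Let $D_L$ be the discrepancy, over arcs of $\mathbb R/\mathbb Z$, of the $L^2$ points $z\alpha+z'\alpha'$ with $0\le z,z'<L$. Put $K_L(x)=L^{-1}\sum_{0\le z<L}e^{2\pi \mathrm i zx}$. The Erdős–Turán inequality [19] gives

$$D_L\ll L^{-2}+\sum_{h=1}^{L^2}\frac{|K_L(h\alpha)K_L(h\alpha')|}{h}.$$

Since $\int_0^1|K_L|\ll L^{-1}\log(2L)$, the mean of $D_L$ over $(\alpha,\alpha')\in[0,1)^2$ is $O(L^{-2}\log^3(2L))$. Thus $\sum_{L=1,2,4,\dots}LD_L<\infty$ almost everywhere. Fix such parameters.

Let $\bar\psi$ be the $p_1$-periodization of $\psi$. Let $M_L$ be the average of the translations $T_{zp_2+z'p_3}$ with $0\le z,z'<L$. Koksma's inequality [19] gives $\|M_L\bar\psi\|_\infty\le D_L\operatorname{Var}\psi$. Moreover,

$$M_L-M_{2L}=\left[\tfrac12(1-T_{Lp_2})+\tfrac14(1+T_{Lp_2})(1-T_{Lp_3})\right]M_L,$$

and $1-T_{Lp}=(1-T_p)\sum_{0\le z<L}T_{zp}$. Summing over $L=1,2,4,\dots$, we obtain

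$$\bar\psi=(1-T_{p_2})\bar h_2+(1-T_{p_3})\bar h_3,\qquad \|\bar h_j\|_\infty\le\operatorname{Var}\psi\sum_LLD_L.$$

Set $h_j=\bar h_j1_{[y,y+p_1)}$ for $j=2,3$. The remainder $\psi'=\psi-\sum_{j=2}^3(1-T_{p_j})h_j$ has zero $p_1$-periodization. It is supported in an interval of bounded length starting at $y$, and it is bounded by a constant times $\operatorname{Var}\psi$. Hence $h_1=\sum_{z\ge0}T_{zp_1}\psi'$ is supported in the same interval, obeys a bound of the same form, and satisfies $(1-T_{p_1})h_1=\psi'$. ∎
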